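# A Short Proof of the Inner Bound for Key Agreement in a Four-Terminal Network

Claude

*Autonomous unpublished manuscript*

**Abstract: The four-terminal source model of Babaheidarian, Salimi and Aref is revisited. In this model, finite-alphabet i.i.d. sources and one public message are used to produce a common secret key and two private keys. A short, self-contained proof of their inner bound is given. Reliability and secrecy both follow from one Jensen estimate for a randomly binned sequence, and the three keys are combined by the chain rule. No codebooks, typical sequences or prior coding theorems are needed. A separate short argument shows that, under the original normalized secrecy conditions, the encoder can be made deterministic.**

## I. INTRODUCTION

Terminals that observe correlated sources can turn this correlation into secret keys by talking in public. In a network, one conversation may have to serve several keys, and a terminal entitled to one key may be an eavesdropper for another.

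Key agreement between two terminals goes back to Maurer [1] and to Ahlswede and Csiszár [2]. Csiszár and Narayan [3] treated many terminals. Ye and Narayan [4] studied a secret key together with a private key, and Salimi, Salmasizadeh and Aref [5] studied two private keys. Babaheidarian, Salimi and Aref [6] combined these requirements in the presence of an eavesdropper with its own source; see also their journal article [7].

The main theorem of [6] is an inner bound on the capacity region. Its proof uses a superposition codebook with double-layer binning, a further codebook for a public auxiliary variable, joint typicality, Slepian–Wolf coding [8], and two equivocation estimates adapted from other work. Secrecy from the external eavesdropper is deferred to an extended version. The shortest general route we know is the later method of Yassaee, Aref and Gohari [9], which bins i.i.d. sequences instead of drawing codebooks. Here it would call for their multiterminal theorem on bin statistics, the Slepian–Wolf theorem, and a conversion from total variation to entropy.

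In this paper, we keep the idea of binning i.i.d. sequences, but the only estimate we need concerns a single sequence: the bin containing a given point has expected probability at most the probability of that point plus one over the number of bins. The chain rule bounds the decoding errors, the leakage and the non-uniformity of all three keys by nine terms. Each term involves only one binning, and this one estimate controls them all. Our comparison is with [6] and [9], since the full texts of [7] and of the extended version were not available to us. The origins of the tools are listed in Remark 2.

Section II describes the model, Section III states the theorem, Section IV proves it, and Section V concludes. Logarithms are natural, bold letters denote sequences of length $N$, and $\bar j=3-j$ for $j\in\{1,2\}$.

## II. PROBLEM SETUP

Let $X_1,X_2,X_3,X_4$ be random variables (r.v.s) on finite alphabets. Their joint distribution is sampled independently $N$ times, and Terminal $i$ sees $\mathbf X_i$. From $\mathbf X_3$, the encoder at Terminal 3 produces keys $K=(K_0,K_1,K_2)$ in finite sets $\mathcal K_0,\mathcal K_1,\mathcal K_2$. It also produces a message $F_3$ of unrestricted rate, which every terminal receives. Terminal $j\in\{1,2\}$ estimates $(K_0,K_j)$ by a function $g_j(\mathbf X_j,F_3)$. Terminal 4 is the external eavesdropper.

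The encoder is *stochastic* if it may use local randomness, and *deterministic* if $(K,F_3)$ is a function of $\mathbf X_3$. The setup of [6] describes the keys as functions of $\mathbf X_3$, while its proof selects codewords at random. We cover both readings.

***Definition 1***: A triple $(R_0,R_1,R_2)$ is achievable if, for each $\varepsilon>0$ and all large $N$, some encoder and decoders satisfy the following for $j=1,2$ and $l=0,1,2$:

$$\Pr\{g_j(\mathbf X_j,F_3)\ne(K_0,K_j)\}<\varepsilon, \tag{1}$$

$$\tfrac1N I(K_j;\mathbf X_{\bar j},F_3)<\varepsilon, \tag{2}$$

$$\tfrac1N I(K;\mathbf X_4,F_3)<\varepsilon, \tag{3}$$

$$\tfrac1N\big(\log|\mathcal K_l|-H(K_l)\big)<\varepsilon, \tag{4}$$

$$\tfrac1N H(K_l)>R_l-\varepsilon. \tag{5}$$

Condition (1) expresses reliability, (2) and (3) secrecy, and (4) uniformity. This is the definition of [6] with the error events grouped by terminal, which is equivalent by the union bound.

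***Definition 2***: The set of achievable triples is called the secret key-private keys capacity region.

## III. STATEMENT OF RESULTS

***Theorem 1 (inner bound of [6])***: Let $\mathcal R^I$ be the closed convex hull of the non-negative triples that satisfy

$$\begin{aligned}
R_0&\le\Big[\min_{j\in\{1,2\}}I(U_0;X_j|Q)-I(U_0;X_4|Q)\Big]^+,\\
R_1&\le\Big[I(U_1;X_1|U_0,Q)-\max_{i\in\{2,4\}}I(U_1;X_i,U_2|U_0,Q)\Big]^+,\\
R_2&\le\Big[I(U_2;X_2|U_0,Q)-\max_{i\in\{1,4\}}I(U_2;X_i,U_1|U_0,Q)\Big]^+
\end{aligned}\tag{6}$$

for some finite-valued r.v.s forming the Markov chain $(Q,U_0,U_1,U_2)-X_3-(X_1,X_2,X_4)$, where $[x]^+=\max\{x,0\}$. Every triple in $\mathcal R^I$ is achievable, and a deterministic encoder suffices.

***Remark 1***: In [6] the auxiliary r.v.s are generated by $p(u_0|x_3)p(u_1|u_0,x_3)p(u_2|u_0,x_3)p(q|u_0,u_1,u_2)$, a special case of our Markov condition. Sections IV.A and IV.B give the whole proof for a stochastic encoder, the kind constructed in [6]. For that encoder, (2)–(4) hold even without the factor $1/N$. Section IV.C is needed only for the deterministic encoder, for which we claim Definition 1 as written.

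***Remark 2***: The two lemmas below are versions of known results, proved here in full.

- Lemma 1(i) is an entropy form of the Slepian–Wolf theorem [8], studied in detail in [10]. Lemma 1(ii) and its moment bound are due to Hayashi [11], extending Bennett et al. [12].
- Lemma 2 is a weak form of the strong functional representation lemma of Li and El Gamal [13], which builds on [14] and is sharpened in [15]. We use their exponential construction, with an estimate in the spirit of Russo and Zou [16].
- The quantity $\Delta$ below is the security index of [3]. Giving the other layers to the eavesdropper of a private key is a step already taken in [6].

Our contribution is the short reduction of Theorem 1 to these elementary estimates.

## IV. PROOFS

For an r.v. $V$ on a finite set $\mathcal V$, define the *deficit*

$$\Delta(V|Z)=\log|\mathcal V|-H(V|Z)=\big(\log|\mathcal V|-H(V)\big)+I(V;Z).$$

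Tuples are given the product alphabet. The deficit is non-negative and obeys the chain rule

$$\Delta(V,V'|Z)=\Delta(V|Z)+\Delta(V'|V,Z).$$

It is also monotone: $\Delta(V|Z)\le\Delta(V|Z')$ whenever $Z$ is a function of $Z'$.

We measure an encoder by

$$\rho=\sum_{j=1}^2H(K_0,K_j|\mathbf X_j,F_3),\qquad
\sigma=\Delta(K|\mathbf X_4,F_3)+\sum_{j=1}^2\Delta(K_j|\mathbf X_{\bar j},F_3).$$

Every distribution $p$ satisfies $1-\max p\le-\log\max p\le H(p)$. Hence the maximum a posteriori decoders err with probability at most $\rho$. The left sides of (2)–(4) are at most $\sigma/N$. A triple is therefore achievable once we have encoders with

$$\rho\to0,\qquad \sigma/N\to0,\qquad \tfrac1N\log|\mathcal K_l|\to R_l\quad(l=0,1,2). \tag{7}$$

### *A. The binning estimate*

***Lemma 1***: Let $(\mathbf U,\mathbf Z)$ consist of $N$ i.i.d. copies of a finite-valued pair $(U,Z)$. Let $h$ give each sequence $\mathbf u$ an independent uniform label from a set of size $M$, where $\frac1N\log M\to r$. Entropies are computed for fixed $h$, and $\mathbb E_h$ averages over $h$.

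(i) If $r>H(U|Z)$, then $\mathbb E_h H(\mathbf U|h(\mathbf U),\mathbf Z)\to0$.

(ii) If $r<H(U|Z)$, then $\mathbb E_h\Delta(h(\mathbf U)|\mathbf Z)\to0$.

*Proof*: Given $\mathbf z$, the probability of the bin containing $\mathbf u$ has mean at most $p(\mathbf u|\mathbf z)+1/M$. Put $T=Mp(\mathbf U|\mathbf Z)$. Jensen's inequality gives

$$\begin{aligned}
\mathbb E_hH(h(\mathbf U)|\mathbf Z)&\ge-\mathbb E\log\big(p(\mathbf U|\mathbf Z)+1/M\big)\\
&=H(\mathbf U|\mathbf Z)-\mathbb E\log(1+T^{-1})\\
&=\log M-\mathbb E\log(1+T).
\end{aligned}$$

Since $H(\mathbf U|h(\mathbf U),\mathbf Z)=H(\mathbf U|\mathbf Z)-H(h(\mathbf U)|\mathbf Z)$, the average in question is at most $\mathbb E\log(1+T^{\pm1})$, with the minus sign in (i) and the plus sign in (ii).

For $0<s\le1$ and $t\geq 0$ we have $s\log(1+t)\le\log(1+t^s)\le t^s$. The average is thus at most $\mathbb E[T^{\pm s}]/s$. By independence,

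$$\big(\mathbb E[T^{\pm s}]\big)^{1/N}\to\phi(s)=\mathbb E\big[(e^rp(U|Z))^{\pm s}\big].$$

In both cases $\phi(0)=1$ and $\phi'(0)=\pm(r-H(U|Z))<0$. So $\phi(s)<1$ for some small fixed $s>0$, and then $\mathbb E[T^{\pm s}]\to0$. ∎

### *B. Proof of Theorem 1 (stochastic encoder)*

Fix the auxiliary r.v.s. The inequalities (6) read $R_l\le[b_l-a_l]^+$, where

$$a_0=\max_{j\in\{1,2\}}H(U_0|X_j,Q),\qquad b_0=H(U_0|X_4,Q),$$

and, for $j=1,2$,

$$a_j=H(U_j|X_j,U_0,Q),\qquad b_j=\min_{i\in\{\bar j,4\}}H(U_j|X_i,U_{\bar j},U_0,Q).$$

Assume first that each layer $l$ is either *active*, meaning $0<R_l<b_l-a_l$, or *idle*, meaning $R_l=0$.

**Encoding.** Terminal 3 passes $\mathbf X_3$ through the memoryless channel $p(q,u_0,u_1,u_2|x_3)$. By the Markov condition, the outputs $\mathbf Q,\mathbf U_0,\mathbf U_1,\mathbf U_2$ and the sources are jointly i.i.d. with the prescribed law.

- For an active layer, choose $r_l$ with $a_l<r_l<b_l-R_l$. Set $(B_l,K_l)=h_l(\mathbf U_l)$, where $h_l$ assigns independent uniform labels in $\{1,\dots,\lceil e^{Nr_l}\rceil\}\times\{1,\dots,\lceil e^{NR_l}\rceil\}$.
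- For an idle private layer $j\in\{1,2\}$, let $B_j$ and $K_j$ have one-point alphabets.
- If layer 0 is idle, let $K_0$ have a one-point alphabet and set $B_0=\mathbf U_0$.

In every case $(B_l,K_l)$ is a function of $\mathbf U_l$. The public message is

$$F_3=(\mathbf Q,B_0,B_1,B_2).$$

**Choice of the binnings.** For $j\in\{1,2\}$ and $i\in\{\bar j,4\}$, consider the nine non-negative quantities

$$\begin{aligned}
\alpha_j&=H(\mathbf U_0|\mathbf X_j,\mathbf Q,B_0),&
\gamma&=\Delta(K_0|\mathbf X_4,\mathbf Q,B_0),\\
\beta_j&=H(K_j|\mathbf X_j,\mathbf U_0,\mathbf Q,B_j),&
\delta_{j,i}&=\Delta(B_j,K_j|\mathbf X_i,\mathbf U_{\bar j},\mathbf U_0,\mathbf Q).
\end{aligned}$$

Those in the first row involve only the binning of layer 0, and those in the second only that of layer $j$. Each is zero if its layer is idle. If its layer is active, its mean tends to zero:

- For $\alpha_j$ and $\beta_j$, apply Lemma 1(i) to the label $B_l$ of the layer, whose rate exceeds $a_l$. For $\beta_j$, also use that $K_j$ is a function of $\mathbf U_j$.
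- For $\gamma$ and $\delta_{j,i}$, apply Lemma 1(ii) to the label $(B_l,K_l)$, whose rate is below $b_l$. For $\gamma$, also use $\gamma\le\Delta(B_0,K_0|\mathbf X_4,\mathbf Q)$.

For each $N$, fix binnings for which the sum of the nine quantities is at most its mean. All nine then tend to zero.

**Reliability.** Since $K_0$ is a function of $\mathbf U_0$,

$$H(K_0,K_j|\mathbf X_j,F_3)\le H(\mathbf U_0,K_j|\mathbf X_j,F_3)\le\alpha_j+\beta_j. \tag{8}$$

**Secrecy.** For a private key, monotonicity and then the chain rule give

$$\Delta(K_j|\mathbf X_{\bar j},F_3)\le\Delta(K_j|B_j,\mathbf X_{\bar j},\mathbf U_{\bar j},\mathbf U_0,\mathbf Q)\le\delta_{j,\bar j}. \tag{9}$$

For Terminal 4,

$$\begin{aligned}
\Delta(K|\mathbf X_4,F_3)
&\overset{(a)}{\le}\Delta(K_0,B_1,K_1,B_2,K_2|\mathbf X_4,\mathbf Q,B_0)\\
&\overset{(b)}{=}\gamma+\Delta(B_1,K_1|\mathbf X_4,\mathbf Q,B_0,K_0)\\
&\qquad+\Delta(B_2,K_2|\mathbf X_4,\mathbf Q,B_0,K_0,B_1,K_1)\\
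&\overset{(c)}{\le}\gamma+\delta_{1,4}+\delta_{2,4}.
\end{aligned}\tag{10}$$

Here (a) adds the non-negative term $\Delta(B_1,B_2|\mathbf X_4,\mathbf Q,B_0)$, and (b) is the chain rule. Step (c) is monotonicity, because each $(B_l,K_l)$ is a function of $\mathbf U_l$.

By (8)–(10), $\rho+\sigma$ is at most the sum of the nine quantities. Hence $\rho+\sigma\to0$, and (7) holds.

**Convex closure.** For a finite convex combination of the triples just treated, possibly with different auxiliary r.v.s, split the block in the corresponding proportions and encode the parts independently. The quantities $\rho$, $\sigma$ and $\log|\mathcal K_l|$ add over the parts, so again $\rho+\sigma\to0$ and (7) holds.

These combinations are dense in $\mathcal R^I$, since multiplying a triple in (6) by any $t\in(0,1)$ makes each layer active or idle. Achievability passes to limits because the triple enters Definition 1 only through (5). ∎

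### *C. Proof of Theorem 1 (deterministic encoder)*

We now generate the same $(K,F_3)$ from randomness that can be disclosed at little cost, and then fix that randomness.

***Lemma 2***: Let $p(x,f)$ be a distribution on a finite set, and let $X\sim p(x)$. Let $A=(A_f)_f$ be i.i.d. exponential r.v.s of mean one, independent of $X$. Put

$$F=\arg\min_{f:\,p(f|X)>0}\frac{A_f}{p(f|X)},$$

breaking ties in a fixed order. Then $(X,F)\sim p(x,f)$, and for $0<s\le1$,

$$I(X;A|F)\le sH(F|X)+\log(1/s).$$

*Proof*: Given $X$, the ratios are independent exponentials whose rates $p(f|X)$ sum to one. So the minimizer has law $p(\cdot|X)$, and the minimum $A_F/p(F|X)$ has mean one. Jensen's inequality then gives $\mathbb E\log A_F\le-H(F|X)$. Also,

$$\mathbb E[A_f^{s-1}]=\Gamma(s)=\mathbb E[A_f^s]/s\le1/s.$$

Let $q(f|A)$ be the distribution proportional to $p(f)A_f^{s-1}$. Then

$$\begin{aligned}
H(F|A)&\overset{(a)}{\le}-\mathbb E\log q(F|A)\\
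&=H(F)+(1-s)\,\mathbb E\log A_F+\mathbb E\log\sum_fp(f)A_f^{s-1}\\
&\overset{(b)}{\le}I(X;F)+sH(F|X)+\log(1/s),
\end{aligned}$$

where (a) is the non-negativity of relative entropy, and (b) uses the two bounds above and Jensen's inequality. Finally, $A$ is independent of $X$ and $F$ is a function of $(X,A)$, so

$$H(F|A)=I(X;A,F)=I(X;F)+I(X;A|F).$$

The claim follows. ∎

Take the encoders of Section IV.B for any triple in the dense set constructed there. They satisfy $\rho+\sigma\to0$ and $H(F_3)=O(N)$. Write $\mathbf X=(\mathbf X_1,\dots,\mathbf X_4)$.

Generate $F_3$ from $p(f_3|\mathbf x)$ by Lemma 2. Then sample $K$ from $p(k|\mathbf x,f_3)$ using an r.v. $S$ that is uniform on $[0,1]$ and independent of $(\mathbf X,A)$. The law of $(\mathbf X,F_3,K)$ is unchanged. Both conditional distributions depend on $\mathbf x$ only through $\mathbf x_3$, and $W=(A,S)$ is independent of $\mathbf X$. Each value $w$ of $W$ therefore defines a deterministic encoder for the original source. Denote its two measures by $\rho(w)$ and $\sigma(w)$.

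For $K'\in\{K,K_1,K_2\}$ and any $i$,

$$\begin{aligned}
I(K';W|\mathbf X_i,F_3)&\le I(\mathbf X,K;W|F_3)\\
&\overset{(a)}{\le}I(\mathbf X;A|F_3)+H(K|\mathbf X,F_3)\\
&\overset{(b)}{\le}\tfrac1NH(F_3)+\log N+\rho=O(\log N).
\end{aligned}\tag{11}$$

Here (a) uses the chain rule and the independence of $S$ from $(\mathbf X,A,F_3)$. Step (b) uses Lemma 2 with $s=1/N$ and the definition of $\rho$.

Conditioning on $W$ cannot increase the entropies in $\rho$, and it increases each deficit in $\sigma$ by a mutual information bounded in (11). Hence

$$\mathbb E\Big[\rho(W)+\frac{\sigma(W)}N\Big]\le\rho+\frac{\sigma+O(\log N)}N\to0.$$

For each $N$, choose $w$ for which the bracket is at most its mean. These deterministic encoders satisfy (7). Passing to limits of triples as before completes the proof of Theorem 1. ∎

## V. CONCLUSION

We have derived the full inner bound of [6] from one estimate on the probability of a random bin and the chain rule. The stochastic encoder has vanishing total leakage. Its randomness can be removed while keeping the normalized secrecy conditions of [6]. The argument concerns achievability only, and it does not address the converse results of [6] or the tightness of the bound.
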